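# Efficient points on low-dimensional faces in pseudolinear vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scalar pseudolinear function attains its maximum over a polytope at a vertex. We study what remains of this property for vector functions which are pseudolinear with respect to a cone $C$, in the sense of Cambini and Martein, on an open convex neighbourhood of a polytope of dimension $n\ge2$. A $(C^0,C^0)$-pseudolinear function has an efficient point on a face of dimension at most $n-2$, and on a face of dimension at most $\lfloor n/2\rfloor$ if the efficient set is closed. For every $n\ge3$, each bound is attained by a smooth function, with a suitable polytope and a Paretian cone of suitable dimension. For $(\operatorname{int}C,\operatorname{int}C)$-pseudolinear functions and weakly efficient points, the bound $\lfloor n/2\rfloor$ always holds, and a vertex solution is guaranteed only for $n=2$.

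**Key Words** Pseudolinearity, efficient points, skeleton of a polytope, vector optimization.

**AMS subject classifications** 90C29, 26B25, 52B11

## 1 Introduction

Simplex methods extend to scalar pseudolinear programs because some vertex is optimal [10]. A problem with several pseudolinear criteria also has an efficient vertex, which is found by lexicographic maximization. Efficient or weakly efficient vertices are the objects computed by the classical methods for linear [14] and linear fractional [9] criteria. For the scalar and componentwise theory see [5, 8].

Cambini and Martein [4] define two wider classes, the $(C^0,C^0)$- and the $(\operatorname{int}C,\operatorname{int}C)$-pseudolinear functions, and study their optimality conditions. They motivate pseudolinearity by the vertex property, but they prove that property only for scalar functions. We ask whether it holds in their two classes and, if it does not, which faces must be searched. To our knowledge this question has not been considered.

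The table gives the least $k$ such that every problem on an $n$-dimensional polytope has a solution on a face of dimension at most $k$. The cone and the number of criteria are arbitrary, and pseudolinearity is assumed on an open convex set containing the polytope.

| Class and solutions | $n=2$ | $n\ge3$ |
|---|---|---|
| $(C^0,C^0)$, efficient points | $0$ | $n-2$ |
| the same, with closed efficient set | $0$ | $\lfloor n/2\rfloor$ |
| $(\operatorname{int}C,\operatorname{int}C)$, weakly efficient points | $0$ | between $1$ and $\lfloor n/2\rfloor$ |

The upper bounds are proved in Section 3 and the lower bounds in Section 4. We do not determine the last entry for $n\ge4$.

Three ideas come from other settings. Moving the feasible set continuously towards the efficient set is familiar from the topological study of efficient sets [13]. The use of complex lines to keep real lines apart is suggested by the Hopf fibration and its affine versions [11]. The order inside the tubes of Theorem 4.1 is of the kind used in timelike Hilbert geometry [12].

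## 2 Pseudolinear vector functions and dominance

This section collects the properties of the dominance relation on which the bounds rest.

Let $C\subset\mathbb R^s$ be a closed convex pointed cone with nonempty interior. Let $D$ denote either $C^0=C\setminus\{0\}$ or $\operatorname{int}C$. In both cases $D$ is convex, $0\notin D$ and $D+C\subset D$. Let $S\subset\mathbb R^n$, $n\ge2$, be open and convex.

**Definition 2.1** ([4]) *A differentiable function $F:S\to\mathbb R^s$ is $(D,D)$-pseudolinear if, for all $x,y\in S$,*
$$F(y)-F(x)\in D\iff F'(x)(y-x)\in D,$$
*and the same equivalence holds with $-D$ in place of $D$.*

In Sections 2 and 3, $F$ is such a function and $P\subset S$ is an $n$-dimensional polytope. We denote by $P^{(k)}$ the union of its faces of dimension at most $k$.

Write $x\preceq y$ if $F(y)-F(x)\in C$. Write $x\prec y$, and say that $y$ *dominates* $x$, if $F(y)-F(x)\in D$. A *solution* is a point of $P$ dominated by no point of $P$, and $W$ is the set of solutions. Thus $W$ is the efficient set of the maximum problem when $D=C^0$. When $D=\operatorname{int}C$ it is the weakly efficient set, which is always closed. Minimum problems are covered by passing to $-F$.

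Set
$$K(x)=\{v:F'(x)v\in D\},\qquad U(x)=\{y\in P:x\preceq y\}.$$
The set $K(x)$ is a convex cone without the origin, possibly empty. If $w\in W$, then $U(w)\subset W$.

**Lemma 2.1** *Let $x,y\in S$.*

*i) $x\prec y\iff y-x\in K(x)\iff y-x\in K(y)$.*

*ii) If $x\prec y$, then on the line oriented from $x$ to $y$ every point of $S$ dominates all the preceding ones.*

*iii) If $x\in P$, $y\in W$ and $x\prec y$, then $y$ lies on a facet of $P$ which does not contain $x$.*

**Proof** i) Apply the definition at $x$ and at $y$.

ii) Put $v=y-x$ and let $z=x+tv\in S$. By i), $x\prec z$ if $t>0$ and $z\prec x$ if $t<0$. In either case i) gives $v\in K(z)$.

iii) Otherwise the segment $[x,y]$ can be prolonged beyond $y$ in $P$, and ii) contradicts $y\in W$. □

We shall need to measure improvements. For $c\in C$ define
$$\varphi(c)=\alpha\cdot c\quad\text{if }D=C^0,\qquad \varphi(c)=\max\{t:c-tc_*\in C\}\quad\text{if }D=\operatorname{int}C,$$
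where the linear form $\alpha$ is positive on $C^0$ and $c_*\in\operatorname{int}C$. The function $\varphi$ is continuous, superadditive, nonnegative, and positive exactly on $D$. For $x\preceq y$ in $P$ put
$$g(x,y)=\varphi(F(y)-F(x)),\qquad \gamma(x)=\max_{y\in U(x)}g(x,y).$$
Then $W=\{\gamma=0\}$, and
$$g(x,z)\ge g(x,y)+g(y,z)\qquad\text{for }x\preceq y\preceq z.\tag{2.1}$$

**Lemma 2.2** *i) Every point of $P\setminus W$ is dominated by a solution.*

*ii) If $W$ is closed, $x_j\to x$ in $P$ and $\gamma(x_j)\to0$, then $x\in W$.*

**Proof** i) By (2.1), a maximizer of $g(x,\cdot)$ on $U(x)$ is a solution. It dominates $x$ when $\gamma(x)>0$.

ii) Let $D=\operatorname{int}C$. If $x\prec y\in P$, then $x_j\prec y$ eventually and $g(x_j,y)\to g(x,y)>0$, a contradiction.

Let $D=C^0$. Choose maximizers $w_j\in W$ of $g(x_j,\cdot)$, and a cluster point $w\in W$ of them. Then $x\preceq w$ and $g(x,w)=0$. Hence $F(x)=F(w)$ and $x\in W$. □

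**Lemma 2.3** *If $D=C^0$ and $K(x)\ne\emptyset$, then for $y\in S$*
$$x\preceq y\iff y-x\in\overline{K(x)},\qquad y\preceq x\iff x-y\in\overline{K(x)}.$$

**Proof** We prove the first equivalence; the second follows by using $-F$. The implication $\Leftarrow$ follows from continuity. For $\Rightarrow$, only the case $F(y)=F(x)$ needs an argument. Choose $z\in S$ with $x\prec z$. Then $y\prec z$, so every point of $]y,z]$ dominates $y$, and hence dominates $x$. Thus $]y,z]\subset x+K(x)$. □

## 3 Faces containing a solution

We first show that the vertex property survives in the plane.

**Theorem 3.1** *If $n=2$, then some vertex of $P$ is a solution.*

**Proof** Suppose not. Let $V$ be the set of vertices dominated by no vertex. Every other vertex is dominated by a member of $V$.

By Lemma 2.1 ii), each $x\in V$ is dominated by a point $e_x$ at which a ray from $x$ leaves $P$. This point is not a vertex, so it is interior to an edge, and that edge does not contain $x$. The points $x,e_x$ divide $\partial P$ into two open arcs. Among all these arcs, for all $x\in V$, choose one with the fewest vertices. Call it $A$, with ends $x$ and $e_x$. Let $[y,u]$ be the edge containing $e_x$, with $y\in A$. Choose $y'\in V$ equal to $y$ or dominating $y$.

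If $y'=x$, then $y\prec e_x$, hence $x\prec e_x\prec u$. If $y'$ lies in the opposite arc, then $]y,y'[$ meets $]x,e_x]$ at a point $z$, and $x\prec z\prec y'$. Both conclusions contradict $x\in V$. Therefore $y'\in A$.

If $e_{y'}$ lies in $A$ or on $[y,u]$, one of the arcs between $y'$ and $e_{y'}$ has fewer vertices than $A$. So the points $x,y',e_x,u,e_{y'}$ occur in this cyclic order. The chords $[x,e_x]$ and $[y',e_{y'}]$ then cross at an interior point $z$. The vector $u-z$ is a positive combination of $e_x-z$ and $e_{y'}-z$, which belong to $K(z)$. Thus $x\prec z\prec u$, again a contradiction. □

In higher dimension, the following bound needs no assumption on the efficient set.

**Theorem 3.2** *If $F$ is $(C^0,C^0)$-pseudolinear on $S$, then $P^{(n-2)}$ contains an efficient point.*

**Proof** By Theorem 3.1 we may take $n\ge3$. Suppose that $W\cap P^{(n-2)}=\emptyset$. A solution on $\partial P$ then lies in the relative interior of a facet. By Lemma 2.1 iii),
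$$\text{a solution lying on a facet dominates no point of that facet.}\tag{3.1}$$

*Step 1. If a solution $w$ dominates a point of $P$, then $U(w)=\{w\}$.*

Suppose $w+v\in U(w)$ with $v\ne0$. Then $F(w+v)=F(w)$, so Lemma 2.3 gives $\pm v\in\overline{K(w)}$. By the same lemma, $F$ is constant on the segment $P\cap(w+\mathbb Rv)$. This segment consists of solutions dominating a point of $P$. It therefore lies in $\partial P$, hence in a facet. Its ends belong to $P^{(n-2)}$, a contradiction.

*Step 2. Let $x\in P\setminus W$, let $w$ be a solution dominating $x$, and let $H$ be the facet containing $w$. Then $G=U(x)\cap H$ is contained in $W$.*

The set $G$ is convex by Lemma 2.3 and contains $w$. It suffices to show that $G\cap W$ is open and closed in $G$.

Suppose that points $y_j\in G\setminus W$ converge to $y\in G\cap W$. Since $x\notin W$, we have $x\prec y$. Choose solutions $w_j$ dominating $y_j$. Their cluster points belong to $U(y)=\{y\}$. Since $w_j\in\partial P$ and $y\in\operatorname{ri}H$, eventually $w_j\in H$. This contradicts (3.1).

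Suppose next that points $y_j\in G\cap W$ converge to $y\in G\setminus W$. Choose a solution $z$ dominating $y$. By (3.1), $a\cdot(z-y)<0$, where $a$ is the outer normal of $H$. Let $L=\operatorname{span}K(x)$. The points $y_j,y,z$ lie in $x+L$. Since
$$S\cap(x-K(x))\subset y-K(y),$$
the convex cone $K(y)\cap L$ has nonempty interior in $L$. It contains $z-y$, so this interior contains a vector $v$ with $a\cdot v<0$. For a fixed small $t>0$ and all large $j$ we have $tv\pm(y_j-y)\in K(y)$, that is,
$$y_j-tv\prec y\prec y_j+tv.$$
Hence $v\in K(y_j)$ by Lemma 2.1. But $v$ points into $P$ at $y_j\in\operatorname{ri}H$, which contradicts $y_j\in W$.

*Step 3. Every ray from $x$ with direction in $\overline{K(x)}\setminus\{0\}$ leaves $P$ through $\operatorname{ri}H$.*

By (3.1), $x\notin H$. Let $\Gamma$ be the cone generated by $H-x$. Step 2 gives $G\subset\operatorname{ri}H$, so $\overline{K(x)}\cap\partial\Gamma=\{0\}$, while $w-x\in\operatorname{int}\Gamma$. If $v\in\overline{K(x)}\setminus\Gamma$, the segment from $w-x$ to $v$ must pass through $0$. Then $-v\in K(x)$. For small $t>0$ we obtain both $x+tv\prec x$ and $x\preceq x+tv$, which is impossible.

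In particular $H=H(x)$ depends only on $x$.

*Step 4. The map $x\mapsto H(x)$ is locally constant on $P\setminus W$.*

Otherwise there are $x_j\to x$ in $P\setminus W$ with $H(x_j)\neq H(x)$. Choose unit vectors $v_j\in K(x_j)$; we may assume $v_j\to v$. For a fixed small $t>0$ we have $x_j\prec x_j+tv_j$. Hence $x\preceq x+tv$ and $v\in\overline{K(x)}$. By Step 3, the ray $x+\mathbb R_+v$ crosses $\operatorname{ri}H(x)$ transversally. So does $x_j+\mathbb R_+v_j$ for large $j$, and then $H(x_j)=H(x)$.

Since $P^{(n-2)}$ is connected, $H(x)$ is the same facet for all $x\in P^{(n-2)}$. Taking for $x$ a vertex of this facet contradicts $x\notin H(x)$. □

When $W$ is closed, the bound can be lowered to half the dimension. We use two classical results.

* *Cellina's approximation theorem* [1, Ch. 1]. Consider a correspondence from a compact metric space to $P$, with closed graph and nonempty convex values. Every neighbourhood of its graph contains the graph of a continuous map into $P$.
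* *The acyclic carrier theorem* [7, §13]. Assign to each cell of a finite polyhedral complex an acyclic subspace of a given space, monotonically with respect to inclusion. Any two augmentation-preserving chain maps which send each cell to a chain in its subspace are chain homotopic.

Assume $0\in\operatorname{int}P$ and let $Q$ be the polar polytope. For a proper face $G$ of $P$, the set
$$G^\diamond=\{a\in Q:a\cdot x=1\text{ for all }x\in G\}$$
is a face of $Q$ of dimension $n-1-\dim G$ [6].

**Lemma 3.1** *Let $1\le k\le n-1$. There is no continuous map $\mu:P^{(k)}\to Q^{(k-1)}$ such that $\mu(x)\cdot x<1$ for all $x$.*

**Proof** Suppose that $\mu$ exists. The strict inequality survives small uniform perturbations, so we may assume that $\mu$ is simplicial for suitable subdivisions.

Use coefficients in $\mathbb Z_2$. The map $\mu$ induces a chain map $\mu_\#$ from the cellular chains of $P^{(k)}$ to the singular chains of $\partial Q$, through the simplicial chains of $Q^{(k-1)}$. It vanishes on the $k$-faces, since $Q^{(k-1)}$ has no $k$-simplices. We can therefore extend it to a chain map on $\partial P$ by giving it the value zero on all faces of dimension greater than $k$.

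Assign to a face $G$ the space $\partial Q\setminus G^\diamond$. This space is acyclic by Alexander duality, and it increases with $G$. By hypothesis it contains the support of $\mu_\#(G)$.

Now consider the homeomorphism $\partial P\to\partial Q$ which sends $x$ to a negative multiple of $x$. It also maps $G$ into $\partial Q\setminus G^\diamond$, so its chain map is homotopic to $\mu_\#$. This is impossible: it induces an isomorphism on $H_{n-1}=\mathbb Z_2$, whereas $\mu_\#$ vanishes in degree $n-1$. □

**Lemma 3.2** *Let $W$ be closed and let $X\subset P\setminus W$ be compact. Every open subset $N$ of $X\times P$ which contains*
$$Z=\{(x,w)\in X\times W:x\prec w\}$$
*contains the graph of a continuous map $X\to P$.*

**Proof** For $\delta>0$ define
$$\Phi_\delta(x)=\operatorname{conv}\{y\in U(x):g(x,y)\ge\delta\}.$$
This set is nonempty exactly when $\gamma(x)\ge\delta$. The graph of $\Phi_\delta$ is compact by Carathéodory's theorem. Since $K(x)$ is convex, every point of $\Phi_\delta(x)$ dominates $x$. Hence $g\ge c(\delta)>0$ on this graph, for some constant $c(\delta)$.

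By Lemma 2.2 ii), $\gamma\ge\delta_0$ on $X$ for some $\delta_0>0$. By the same lemma, the compact sets $W_\delta=\overline{\{\gamma<\delta\}}$ decrease to $W$ as $\delta\downarrow0$. Consider the compact sets
$$Z_\delta=\{(x,y)\in X\times P:\ x\preceq y,\ g(x,y)\ge c(\delta_0),\ z\preceq y\text{ for some }z\in W_\delta\}.$$
They decrease to a subset of $Z$. Fix $\delta$ with $Z_\delta\subset N$.

Put $\Theta(x)=\Phi_\delta(x)$ for $x\in P\setminus W_\delta$, and $\Theta(x)=\operatorname{conv}(\{x\}\cup\Phi_\delta(x))$ for $x\in W_\delta$. This correspondence has closed graph and nonempty convex values, and $\Theta(x)\subset U(x)$. Consider sequences
$$x_0\in X,\qquad x_1\in\Phi_{\delta_0}(x_0),\qquad x_{j+1}\in\Theta(x_j)\quad(1\le j<r).\tag{3.2}$$
If $1\le j<r$ and $x_j\notin W_\delta$, then $g(x_j,x_{j+1})\ge c(\delta)$. Since $g$ is bounded, (2.1) allows us to fix $r$ so large that every such sequence visits $W_\delta$. Then $(x_0,x_r)\in Z_\delta$.

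Apply Cellina's theorem to $\Phi_{\delta_0}|_X$ and to $\Theta$, and compose the approximating maps as in (3.2). If the approximations are close enough, the graph of the composition lies in $N$. Otherwise a passage to the limit would give a sequence (3.2) with $(x_0,x_r)\notin N$. □

**Theorem 3.3** *Let $k=\lfloor n/2\rfloor$.*

*i) If $F$ is $(\operatorname{int}C,\operatorname{int}C)$-pseudolinear on $S$, then $P^{(k)}$ contains a weakly efficient point.*

*ii) If $F$ is $(C^0,C^0)$-pseudolinear on $S$ and the efficient set is closed, then $P^{(k)}$ contains an efficient point.*

**Proof** In both cases $W$ is compact. Suppose that it misses $X=P^{(k)}$. Let $a_j$ be the vertices of $Q$, put $s_j(x)=1-a_j\cdot x$, and let $H_j=P\cap\{s_j=0\}$ be the corresponding facets.

For $\eta>0$, let $O$ be the set of $y\in P$ such that the facets $H_j$ with $s_j(y)\le\eta$ have a solution in common. This set is open in $P$. Since $W$ is compact and there are finitely many sets of facets, we can fix $\eta$ so small that $W\subset O$. Define
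$$\lambda_j(x,y)=s_j(x)\max\{0,\eta-s_j(y)\},\qquad N=\Big\{(x,y)\in X\times O:\sum_j\lambda_j(x,y)>0\Big\}.$$
By Lemma 2.1 iii), the open set $N$ contains $Z$. By Lemma 3.2, it contains the graph of a continuous map $y(\cdot):X\to P$. Put
$$\mu(x)=\frac{\sum_j\lambda_j(x,y(x))\,a_j}{\sum_j\lambda_j(x,y(x))}.$$
Every index with positive weight satisfies $a_j\cdot x<1$, so $\mu(x)\cdot x<1$. The facets with positive weight intersect in a face $G$ which contains a solution. Hence $\dim G\ge k+1$, and
$$\mu(x)\in G^\diamond,\qquad\dim G^\diamond\le n-k-2\le k-1.$$
This contradicts Lemma 3.1. □

## 4 Faces containing no solution

We now construct the problems which give the lower bounds. Throughout this section $C$ is a Paretian cone $\mathbb R^s_+$, and smooth means $C^\infty$.

Each time we exhibit a family of *good* oriented lines such that, for distinct $x,y\in S$,
$$F(y)-F(x)\in D\iff\text{the line from $x$ to $y$ is good}\iff F'(x)(y-x)\in D.\tag{4.1}$$
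This implies pseudolinearity. Indeed, the equivalence for $-D$ follows by applying (4.1) to the pairs $(y,x)$ and $(x,x+t(x-y))$, with $t>0$ small.

**Lemma 4.1** *Let $S$ be bounded, let $\Omega\subset S$ be open, and let $d$ be a smooth unit vector field on $\Omega$. Assume that, for $z\in\Omega$, the chord $S\cap(z+\mathbb Rd(z))$ lies in $\Omega$ and $d$ is constant on it. Let $X\subset P\cap\Omega$ be a compact set at whose points $d$ points into $\operatorname{int}P$.*

*Then there is a smooth $(C^0,C^0)$-pseudolinear function on $S$ whose efficient set in $P$ is closed and misses $X$.*

**Proof** The chords meeting $\operatorname{int}P$ fill an open set, so we may discard the others. Choose a smooth $\psi\ge0$, positive on $X$ and with compact support in $\Omega$. Put
$$\beta(z)=\int_{\mathbb R}\psi(z+td(z))\,dt\quad(z\in\Omega),\qquad \beta=0\text{ on }S\setminus\Omega.$$
The chords meeting $\operatorname{supp}\psi$ form a closed subset of $S$ contained in $\Omega$, and $\beta$ vanishes outside it. So $\beta$ is smooth, and it is constant on chords. With $\tau(z)=z\cdot d(z)$, define
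$$\Psi=(\beta,\ \beta d,\ \beta(z-\tau d)),\qquad F=(\Psi,-\Psi,\beta\tau),$$
extended by zero outside $\Omega$.

If $\beta(x)=0$, then $F'(x)=0$, and $\Psi(y)=\Psi(x)$ implies $F(y)=F(x)$. If $\beta(x)>0$, the level set of $\Psi$ through $x$ is its chord, and $\ker\Psi'(x)=\mathbb Rd(x)$. Along this chord $\beta\tau$ is affine with positive slope. So (4.1) holds, the good lines being those of the chords with $\beta>0$.

The nonefficient points are the $z\in P$ such that $\beta(z)>0$ and $z+td(z)\in\operatorname{int}P$ for some $t>0$. They form an open subset of $P$ containing $X$. □

**Theorem 4.1** *Let $P$ be any polytope of dimension $n\ge3$, contained in a bounded open convex set $S\subset\mathbb R^n$.*

*i) Some smooth $(C^0,C^0)$-pseudolinear function on $S$ has a closed efficient set containing no vertex.*

*ii) Some smooth $(\operatorname{int}C,\operatorname{int}C)$-pseudolinear function on $S$ has no weakly efficient vertex.*

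**Proof** Through each vertex draw an oriented line pointing into $\operatorname{int}P$. Since $n\ge3$, these lines can be chosen pairwise disjoint. For the $j$-th line choose affine coordinates $(y_1,\dots,y_{n-1},t)$ in which it is the oriented $t$-axis and $|t|<1$ on $\overline S$. For small $\varepsilon$, the tubes $\Omega_j=S\cap\{\max_l|y_l|<\varepsilon\}$ have disjoint closures.

i) Apply Lemma 4.1, with $d$ parallel to the axis in each tube.

ii) Let $u$ range over the functions $\varepsilon\pm y_l$. On $\Omega_j$ give $F$ the components
$$\frac{u}{1-t},\qquad-\frac{u}{1+t},\qquad t+2j,\qquad t-2j,$$
extended smoothly to $S$ by cutoff functions. Add the two components
$$f_+=\exp\Big(-\sum_u\frac{1-t}{u}\Big),\qquad f_-=-\exp\Big(-\sum_u\frac{1+t}{u}\Big),$$
which are smooth when extended by zero outside the tubes.

Call a line good if, in the coordinates of some tube, $t$ increases along it and every $u$ is positive at $t=\pm1$. Within $S$, such a line stays in that tube. Along any line parametrized by $t$, the derivatives of $u/(1-t)$ and $-u/(1+t)$ are $u(1)/(1-t)^2$ and $u(-1)/(1+t)^2$. It follows that all components have positive derivative along good lines.

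Conversely, suppose $F'(x)v\in\operatorname{int}C$. Then $f_+'(x)\ne0$, so $x$ lies in a tube, and the same formulas show that $x+\mathbb Rv$ is good.

Finally, suppose $F(y)-F(x)\in\operatorname{int}C$. Then $f_+(y)>0$ and $f_-(x)<0$, so both points lie in tubes. The components $t\pm2j$ force the tubes to coincide and $t$ to increase. The formulas again show that the line is good. Thus (4.1) holds, and every vertex is dominated along its axis. □

To exclude faces of higher dimension we identify $\mathbb R^{2m}$ with $\mathbb C^m$, $m\ge2$. A *complex line* will always pass through $0$. For $y\ne0$, let $\Pi(y)$ be the orthogonal projector onto $\mathbb Cy$. These projectors form a compact manifold. The dot still denotes the real scalar product.

We shall often use the following fact. For $0<\alpha<\pi/2$, the line through $y$ with direction $ie^{i\alpha}y$ has $0$ on its left. Its point nearest to $0$ comes after $y$ and equals
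$$(\cos\alpha)\,e^{i\alpha}y.\tag{4.2}$$

**Lemma 4.2** *For every $\delta\in\,]0,1[$ there is a polytope $T$, lying in the open unit ball of $\mathbb C^m$ and containing the concentric ball of radius $1-\delta$, with the following properties.*

*i) Each complex line contains at most two points of $T^{(m-1)}$, and only finitely many contain two.*

*ii) The intersection of $T^{(2m-3)}$ with any complex line is covered by $2m-2$ discs of radius $2\delta$.*

**Proof** Take a simplicial polytope satisfying the two inclusions strictly, whose proper faces have diameter less than $\delta$. Its vertices $v_1,\dots,v_N$ may vary in an open set without changing these conditions or its combinatorial type.

Describe boundary points by their barycentric vectors $\xi\in\mathbb R^N$. Consider $r$ points of the $k$-skeleton whose vectors $\xi^1,\dots,\xi^r$ are linearly independent. They lie on one complex line exactly when
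$$\sum_j(\xi^l_j-\zeta_l\xi^1_j)v_j=0\qquad(l=2,\dots,r)$$
for some $\zeta_l\in\mathbb C$. For fixed $(\xi,\zeta)$ these are $2m(r-1)$ independent real linear conditions on the vertices. The parameters $(\xi,\zeta)$ range over a semialgebraic set of dimension at most $rk+2(r-1)$. By the fibre dimension formula for semialgebraic maps [2, 3], for generic vertices the set of such $r$-tuples has dimension at most
$$rk-(r-1)(2m-2),$$
and it is empty if this number is negative.

For $k=m-1$ the number is $0$ when $r=2$ and negative when $r=3$. Two distinct points have independent barycentric vectors, so there are only finitely many pairs. Three distinct points with dependent barycentric vectors lie on a segment in a face, and such a segment in a complex line would give infinitely many pairs. This proves i).

For $k=2m-3$ and $r=2m-1$ the number is $-1$. Points at mutual distance at least $2\delta$ have barycentric vectors with disjoint supports. A complex line therefore contains at most $2m-2$ such points of the skeleton, and ii) follows. □

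**Theorem 4.2** *For every $n\ge3$ there are an $n$-dimensional polytope $P$ and a smooth $(C^0,C^0)$-pseudolinear function on an open convex neighbourhood of $P$, whose efficient set is closed and meets no face of dimension less than $\lfloor n/2\rfloor$.*

**Proof** For $n=3$ use Theorem 4.1. An example in dimension $2m$ gives one in dimension $2m+1$, by taking the product with a segment and letting $F$ ignore the new variable. So let $n=2m\ge4$. Let $S$ be the open unit ball, $P=T$ with $\delta=1/100$, and $X=T^{(m-1)}$.

Call $v$ *admissible* at $x\in X$ if it points into $\operatorname{int}T$ and $v=\zeta x$ with $\operatorname{Im}\zeta>0$. The admissible vectors form a convex cone. By (4.2), it contains $ie^{i\alpha}x$ for $\pi/20\le\alpha<\pi/2$, since $\cos(\pi/20)<0.99$.

*Step 1. Choice of directions.* We choose admissible vectors $v_x$ so that the lines $x+\mathbb Rv_x$ are pairwise disjoint in $\overline S$. These lines miss $0$, so only points on the same complex line need attention. Call them *paired*; there are finitely many. For a pair $x,y$, let $\omega\in[0,\pi]$ be the counterclockwise angle from $x$ to $y$, exchanging the points if necessary.

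If $\omega\le\pi/4$, take $\alpha=\pi/8+\omega$ at $x$ and $\alpha=\pi/8$ at $y$. The two lines have the same direction. They are distinct, because they enter $T$ at different points.

If $\omega>\pi/4$, take $\alpha=\pi/20$ at both points. The distance of each line from $0$ is at least $0.99\cos(\pi/20)>\cos(\pi/8)$. The two chords therefore lie in disjoint sectors.

*Step 2. A smooth field.* For $x\in X$ choose a small open ball $B_x$ centred at $x$, whose closure contains neither $0$ nor a paired point other than $x$. Take it so small that $\Pi(z)v_x$ is admissible at every $z\in X\cap B_x$. The compact set $\Pi(X\cap\partial B_x)$ does not contain $\Pi(x)$. Choose a smooth function $\rho_x\ge0$, positive at $\Pi(x)$, whose support misses this set. Consider the field equal to
$$\rho_x(\Pi(z))\,\Pi(z)v_x$$
on $B_x$ and to zero elsewhere. Near every point of $X$ it is a smooth function of $\Pi(z)$ alone.

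A finite sum of these fields is nowhere zero on $X$. Normalize it to obtain a unit field $d$ on an open neighbourhood $N$ of $X$. Then $d(z)\in\mathbb Cz$, and locally $d=d_0\circ\Pi$ with $d_0$ smooth. On $X$ the field is admissible, and at each paired point $x$ it is a positive multiple of $v_x$. Thus the lines $\ell(x)=x+\mathbb Rd(x)$, $x\in X$, are pairwise disjoint in $\overline S$.

*Step 3. Extension along chords.* Shrink $N$ so that all lines $\ell(z)$, $z\in N$, miss $0$. After shrinking it further, $d(z)=d(z')$ whenever $\ell(z)$ and $\ell(z')$ meet in $\overline S$.

Indeed, otherwise there are counterexamples $z_j\to x\in X$ and $z_j'\to x'\in X$. The lines $\ell(x),\ell(x')$ meet in $\overline S$, so $x=x'$. Moreover $\Pi(z_j)=\Pi(z'_j)$, because their lines have a nonzero point in common. The local formula $d=d_0\circ\Pi$ gives a contradiction.

We can therefore extend $d$, constant along these lines, to $\Omega=S\cap\bigcup_{z\in N}\ell(z)$. Let $y=z+td(z)\in\Omega$ with $z\in N$. For $y'$ near $y$, the point $z'=y'-td_0(\Pi(y'))$ is near $z$ and lies in $\mathbb Cy'$. Hence $y'\in\ell(z')$ and $d(y')=d_0(\Pi(y'))$. So $\Omega$ is open and $d$ is smooth on it. Lemma 4.1 completes the proof. □

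To reach the bound $n-2$ we must allow good lines to cross. We shall confine the crossings to the planes of a foliation.

Let $n\in\{2m,2m+1\}$, $m\ge2$, and let $\operatorname{pr}:\mathbb R^n=\mathbb C^m\times\mathbb R^{n-2m}\to\mathbb C^m$ be the projection. With $T$ as in Lemma 4.2, put $P=T$ for even $n$ and $P=T\times[-1,1]$ for odd $n$. Put $X=P^{(n-3)}$, so that $\operatorname{pr}X\subset\partial T$.

A *leaf* is the graph of a real affine map from a complex line to $\mathbb R^{n-2m}$. We regard the set of leaves as a submanifold of a Euclidean space, by recording the projector and the affine map.

**Lemma 4.3** *There are constants $c,R>0$, depending only on $n$, with the following property. For all sufficiently small $\delta$, there are an open set $\Omega\supset X$ and a smooth map $\Lambda$ from $\Omega$ to the leaves such that:*

*i) $z\in\Lambda(z)$, and $\Lambda$ is constant on a neighbourhood of $z$ in the plane $\Lambda(z)$;*

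*ii) if $x\in X$, $z\in\Lambda(x)$ and $|\operatorname{pr}z-\operatorname{pr}x|\le c$, then $z\in\Omega$;*

*iii) for each leaf $\lambda$, the set $X_\lambda=\operatorname{pr}(X\cap\Lambda^{-1}(\lambda))$ is covered by at most $n$ discs of radius $R\delta$ centred in $X_\lambda$;*

*iv) if $x\in X$, $0<\alpha\le1/10$ and $\cos\alpha<1-\delta$, then the direction of $\Lambda(x)$ which projects to $ie^{i\alpha}\operatorname{pr}x$ points into $P$ at $x$.*

**Proof** For even $n$ take $\Lambda(z)=\mathbb Cz$ on $\mathbb C^m\setminus\{0\}$, and use Lemma 4.2 and (4.2).

Let $n$ be odd and put $M=T^{(2m-3)}$. Then
$$X\subset(M\times[-1,1])\cup(\partial T\times\{\pm1\}).$$
We need leaves which slope downwards at the top of the prism and upwards at its bottom.

*Step 1. An auxiliary map.* Put $\theta=1/(20n)$. Fix a smooth map $\sigma_0$ from the unit circle to $\mathbb C$, with $|\sigma_0(\zeta)-\zeta|\le1/2$, which is locally constant at angular distance greater than $\theta$ from the twentieth roots of unity.

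Each complex line $L$ contains a unit vector $p$ whose twenty rotations by these roots all have angular distance greater than $2\theta$ from $M\cap L$. Indeed, by Lemma 4.2 ii), for small $\delta$ the excluded vectors have total arc length at most $100n\theta<2\pi$. Since $M$ is compact, the normalized projection of $p$ onto any nearby complex line has the same property.

Choose a finite smooth partition of unity $\rho_j$ subordinate to such neighbourhoods, with corresponding unit vectors $p_j(L)$. For a unit vector $u$ and $L=\mathbb Cu$, write $u=\zeta_jp_j(L)$ and set
$$\sigma(u)=\sum_j\rho_j(L)\,\sigma_0(\zeta_j)\,p_j(L).$$
Then $\sigma$ is smooth, $\sigma(u)\in\mathbb Cu$ and $|\sigma(u)-u|\le1/2$. Let $\partial_\phi$ denote differentiation along the circles $e^{i\phi}u$. The derivative $\partial_\phi\sigma$ is bounded in terms of $n$ alone.

Let $O$ be the set of $y$ with $1/2<|y|<2$ which have angular distance greater than $3\theta/2$ from the twenty rotations of $p_j(\mathbb Cy)$, whenever $\mathbb Cy\in\operatorname{supp}\rho_j$. This set is open. For $x\in M$ it contains the closed disc of radius $\theta/4$ about $x$ in $\mathbb Cx$. For $y\in O$, the map $\sigma$ is constant on the unit vectors of $\mathbb Cy$ within angle $\theta/2$ of $y$.

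*Step 2. The leaves.* For a unit vector $u$ and $y\in\mathbb Cu$ put
$$A(u,y)=4-(i\sigma(u))\cdot y,\qquad h(u,y)=\frac{A(u,y)}{A(u,u)}.$$
Both functions are positive for $|y|\le2$. Differentiating $h(u,u)=1$, we find for the derivative in the first variable
$$\partial_\phi h(u,y)\big|_{y=u}=\frac{\sigma(u)\cdot u}{A(u,u)}\ge\frac1{11}.$$
The function $\partial_\phi h$ is affine in $y$, with coefficients bounded in terms of $n$. Hence there is $c\in\,]0,\theta/8[$, depending only on $n$, such that $\partial_\phi h\ge1/20$ for $|y-u|\le2c$.

For fixed $y$, the unit vectors $u\in\mathbb Cy$ with $|y-u|<2c$ form an arc, on which $h(\cdot,y)$ has positive derivative. So $(u,y)\mapsto(y,h(u,y))$ is a diffeomorphism from the set of these pairs onto an open set $\Omega_+$. On $\Omega_+$ let $\Lambda$ be the graph of $h(u,\cdot)$. Define $\Lambda$ symmetrically on the mirror image $\Omega_-$, which is disjoint from $\Omega_+$.

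At $(y,t)\in O\times\mathbb R$, let $\Lambda$ be the graph of the multiple of $A(y/|y|,\cdot)$ which takes the value $t$ at $y$. The definitions agree on overlaps, because there $\sigma(u)=\sigma(y/|y|)$. Property i) holds on $\Omega=\Omega_+\cup\Omega_-\cup(O\times\mathbb R)$.

*Step 3. Verification.* Let $y\in\partial T$. We have $h(y/|y|,y)=1+O(\delta)$. By the lower bound for $\partial_\phi h$, there is $u$ with $|u-y|=O(\delta)$ and $h(u,y)=1$, the constants being absolute. This proves ii) at the top and at the bottom. On $M\times[-1,1]$, ii) follows from the property of $O$.

The graph of $h(u,\cdot)$ determines $u$: it is the only point where this affine function crosses the value $1$ downwards, as the unit circle is traversed counterclockwise. Thus the top and the bottom each add at most one disc of radius $O(\delta)$ to those of Lemma 4.2 ii). Doubling the radii allows us to centre the discs in $X_\lambda$, and gives iii).

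In iv), the projected direction points into $\operatorname{int}T$ by (4.2). At a top point $(y,1)$, the last component of the direction is $-\sigma(u)\cdot(e^{i\alpha}y)/A(u,u)$. It is negative, since $|\sigma(u)-e^{i\alpha}y|\le3/5+O(\delta)<|y|$. The bottom is symmetric. □

**Theorem 4.3** *For every $n\ge3$ there are an $n$-dimensional polytope $P$ and a smooth $(C^0,C^0)$-pseudolinear function on an open convex neighbourhood of $P$, with no efficient point on a face of dimension less than $n-2$.*

**Proof** For $n=3$ use Theorem 4.1. For $n\ge4$ use Lemma 4.3. Fix $\alpha\in\,]0,1/10]$ with $8n\alpha<c/2$. Then take $\delta<c/2$ so small that
$$\cos\alpha<1-\delta,\qquad(1-\delta)\cos\alpha>\cos2\alpha,$$
and that the discs in iii) have angular radius less than $\alpha$. Choose $r<1$ such that $S=\{|\operatorname{pr}z|<r\}$ contains $P$. For $x\in X$, let $\ell(x)$ be the oriented line through $x$ with the direction in iv).

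The points $z$ described in ii) form a compact subset of $\Omega$. Choose a smooth $\chi:\mathbb R^n\to[0,1]$, with compact support in $\Omega$, equal to $1$ on an open neighbourhood $N$ of this set.

*Step 1. A polygon for each leaf.* Let $\lambda$ be a leaf over the complex line $L$. We claim that there is a finite set $E$ of at least three unit vectors of $L$ such that:

a) $E$ lies strictly on the left of $\operatorname{pr}\ell(x)$, for every $x\in X\cap\Lambda^{-1}(\lambda)$;

b) if $z\in\lambda$, $|\operatorname{pr}z|\le r$, and $\operatorname{pr}z$ is not interior to the polygon $\operatorname{conv}E$, then $z\in N$.

By (4.2), the unit vectors which are not strictly on the left of $\operatorname{pr}\ell(x)$ are within angle $3\alpha$ of $\operatorname{pr}x$. By iii), they are all covered by a union $J$ of at most $n$ open arcs of radius $4\alpha$, centred at directions of points of $X_\lambda$. Choose $E$ outside $J$, so that a) holds.

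Include in $E$ the ends of the components of $J$. Add enough further points that the circular segments over all other gaps miss the closed disc of radius $r$. The circular segment over a component of $J$ is within distance $8n\alpha+\delta<c$ of $X_\lambda$. This gives b), also when $X_\lambda$ is empty.

Transport $E$ to nearby complex lines by normalized orthogonal projection, which is an isometry between the unit circles. Since $X$ is compact and $N$ is open, a) and b) persist for all leaves near $\lambda$. Cover $\Lambda(\operatorname{supp}\chi)$ by finitely many such neighbourhoods, with smoothly varying sets $E_j(\lambda)$. Choose smooth functions $\rho_j\ge0$ compactly supported in them, with positive sum on $\Lambda(\operatorname{supp}\chi)$.

*Step 2. The function.* For a unit vector $q$ and $y=\zeta q$ with $|\zeta|<1$, put
$$f(y,q)=-\frac{\operatorname{Im}\zeta}{1-\operatorname{Re}\zeta}.$$
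This function is linear fractional in $y$. Its derivative along an oriented line of $\mathbb Cq$ is positive, zero or negative according as $q$ is on the left of the line, on it, or on its right. For every $j$, and every point $q(\lambda)$ of $E_j(\lambda)$, put
$$f_{jq}(z)=\chi(z)\,\rho_j(\Lambda(z))\,f\big(\operatorname{pr}z,\ q(\Lambda(z))\big).$$
Define on $S$
$$\Psi=(\chi,\ (1-\chi)z,\ \chi\Lambda),\qquad F=(\Psi,-\Psi,(f_{jq})),$$
with the products extended by zero. The function $F$ is smooth.

*Step 3. Pseudolinearity.* Call an oriented line $\ell$ good if it contains a point $x\in S$ with $\chi(x)=1$, lies in $\lambda=\Lambda(x)$, and every $E_j(\lambda)$ with $\rho_j(\lambda)>0$ lies weakly on the left of $\operatorname{pr}\ell$.

At least one such $j$ exists, and $\operatorname{pr}\ell$ misses the interior of the corresponding polygon. By b), $\ell\cap S\subset N$. By Lemma 4.3 i), the set of points of $\ell\cap S$ where $\Lambda=\lambda$ is open and closed, so it is the whole chord. Thus $\Psi$ is constant along the chord, and every $f_{jq}$ has nonnegative derivative. Since $E_j(\lambda)$ is not collinear, some $f_{jq}$ has positive derivative throughout. So along a good line both increments and derivatives of $F$ belong to $C^0$.

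Conversely, let $F(y)-F(x)\in C$ with $y\ne x$. Then $\Psi(y)=\Psi(x)$, which forces $\chi(x)=\chi(y)=1$ and $\Lambda(x)=\Lambda(y)$. The inequalities $f_{jq}(y)\ge f_{jq}(x)$ now say that the line from $x$ to $y$ is good.

Similarly, let $F'(x)v\in C$ with $v\ne0$. Then $\Psi'(x)v=0$, which forces $\chi(x)=1$, $\chi'(x)v=0$ and $\Lambda'(x)v=0$. Differentiating the relation $z\in\Lambda(z)$ shows that $v$ is a direction of $\Lambda(x)$. The inequalities $f'_{jq}(x)v\ge0$ say that $x+\mathbb Rv$ is good. This proves (4.1).

Finally, for $x\in X$ the line $\ell(x)$ is good by a), and it points into $P$. So no point of $X=P^{(n-3)}$ is efficient. □

**Remark 4.1** *For $n\ge5$ we have $n-3\ge\lfloor n/2\rfloor$. Theorem 4.3 therefore shows that, in these dimensions, closedness cannot be omitted from Theorem 3.3 ii).*

**Remark 4.2** *The functions of Theorems 4.2 and 4.3 contain pairs of opposite components, so all feasible points are weakly efficient for them. They do not show that Theorem 3.3 i) is sharp. It is sharp for $n=3$ by Theorem 4.1, and the case $n\ge4$ remains open.*

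## References

[1] Aubin J.-P. and Cellina A., *Differential Inclusions*, Springer-Verlag, 1984.

[2] Benedetti R. and Risler J.-J., *Real Algebraic and Semi-algebraic Sets*, Hermann, 1990.

[3] Bochnak J., Coste M. and Roy M.-F., *Real Algebraic Geometry*, Springer-Verlag, 1998.

[4] Cambini A. and Martein L., *Pseudolinearity in scalar and vector optimization*, Report n. 211, Dipartimento di Statistica e Matematica Applicata all'Economia, Università di Pisa, 2001.

[5] Chew K. L. and Choo E. U., *Pseudolinearity and efficiency*, Math. Prog., 28, 1984, 226-239.

[6] Grünbaum B., *Convex Polytopes*, 2nd ed., Springer-Verlag, 2003.

[7] Munkres J. R., *Elements of Algebraic Topology*, Addison-Wesley, 1984.

[8] Ivanov V. I., *Characterizations of pseudolinear and semi-strictly quasilinear functions*, arXiv:2509.02497, 2025.

[9] Kornbluth J. S. H. and Steuer R. E., *Multiple objective linear fractional programming*, Management Sci., 27, 1981, 1024-1039.

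[10] Martos B., *Nonlinear Programming: Theory and Methods*, North-Holland, 1975.

[11] Ovsienko V. and Tabachnikov S., *On fibrations with flat fibres*, Bull. London Math. Soc., 45, 2013, 625-632.

[12] Papadopoulos A. and Yamada S., *Timelike Hilbert and Funk geometries*, Differential Geom. Appl., 67, 2019, 101554.

[13] Peleg B., *Topological properties of the efficient point set*, Proc. Amer. Math. Soc., 35, 1972, 531-536.

[14] Yu P. L. and Zeleny M., *The set of all nondominated solutions in linear cases and a multicriteria simplex method*, J. Math. Anal. Appl., 49, 1975, 430-468.
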